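# On the Combining Function in Boolean Combinations of Definitive Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a classifier is formed by applying a fixed Boolean function $g$ to the signs of $k$ real-valued functions. Anthony (2003) bounded its generalization error in terms of the margins of these constituents, by a quantity that is the same for all $g$. We determine, up to absolute constants, the best possible bound for each individual $g$, given the fat-shattering dimensions of the constituent classes. It is governed by the sets of variables to which $g$ is simultaneously sensitive. As a corollary we obtain, for every $g$, the order of the largest VC-dimension of a $g$-combination of classes of given VC-dimensions. When the constituents are perceptrons with a fixed margin, we obtain a bound that is polynomial in the sensitivity of $g$, however many perceptrons there are.

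## 1 Introduction

Anthony [4] showed that a Boolean combination of classifiers generalizes well if it fits the sample and each constituent reaches its decisions with a large margin. His proof multiplies together the covering numbers of the constituent classes, and so makes no use of the combining function. Yet a parity needs all its inputs on every example, while a decision tree needs only a few. We ask exactly how the generalization error depends on the combining function.

The answer is given by a combinatorial parameter $V(g,d)$. Theorem 4.1 bounds the error in terms of this parameter, for arbitrary constituent classes and for margins chosen after the data are seen. Theorem 4.2 gives a matching lower bound for every $g$ and every list of dimensions. Theorem 5.1 treats perceptrons, where the dependence on $k$ can fall from linear to polylogarithmic.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. No attempt is made to optimize constants.

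## 2 Boolean combinations and sensitivity

Let $F_1,\dots,F_k$ be classes of real functions on a set $X$, and let $g:\{0,1\}^k\to\{0,1\}$. Put $\mathrm{sgn}(u)=1$ for $u\ge0$ and $\mathrm{sgn}(u)=0$ otherwise. The class $g(\mathcal F)$ consists of the classifiers
$$h(x)=g(\mathrm{sgn} f_1(x),\dots,\mathrm{sgn} f_k(x)),\qquad f_i\in F_i,$$
each regarded as given together with its constituents $f_i$. We assume that $g$ depends on all its variables, since any others may be discarded.

For $y\in\{0,1\}^k$ and $B\subseteq[k]$, let $y^B$ be $y$ with the coordinates in $B$ flipped. Call a nonempty set $S\subseteq[k]$ *sensitive* if there is a single $y$ with $g(y^{\{i\}})\ne g(y)$ for all $i\in S$. The largest size of a sensitive set is the *sensitivity* $\mathrm{sens}(g)$.

**Definition 2.1** *For positive integers $d=(d_1,\dots,d_k)$, let $D=\sum_i d_i$ and*
$$V=V(g,d)=\max\sum_j |S_j|\ln(e|S_j|).$$
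*The maximum is over all lists $S_1,S_2,\dots$ of sensitive sets, repetitions allowed, in which each $i$ occurs at most $d_i$ times.*

Singletons are sensitive, and $|S|\ln(e|S|)\le\sum_{i\in S}\ln(eD/d_i)$ by the AM–GM inequality. Hence
$$D\le V\le\min\Big\{D\ln(e\,\mathrm{sens}(g)),\ \sum_i d_i\ln(eD/d_i)\Big\}.\tag{1}$$

For examples, take all the $d_i$ equal. Majority, OR and parity have $V=\Theta(D\ln(ek))$. The *address function*, in which $a$ address bits select one of $2^a$ data bits, has $V=\Theta(D)$. More generally, replacing each data bit by the parity of $r$ new variables gives $V=\Theta(D\ln(er))$. Indeed, each parity group is sensitive, a sensitive set meets at most one group, and at most $ad_1$ sets in a list contain address bits. Thus the whole range between $D$ and $D\ln k$ occurs.

For binary classes of VC-dimensions $d_i$, the classical bound on the VC-dimension of a combination is $O(D\ln(ek))$ [9]; see [21] for a refinement when the $d_i$ differ. Eisenstat and Angluin [12] showed that the logarithm is needed for unions. We know of no earlier result giving the correct order for a general $g$.

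## 3 Generalization error

Let $P$ be a probability measure on $Z=X\times\{0,1\}$, and let $s=(z_1,\dots,z_m)$, with $z_t=(x_t,b_t)$, be drawn from $P^m$. We make the customary measurability assumptions. The error of $h$ is $\mathrm{er}_P(h)=P\{(x,b):h(x)\ne b\}$. We use the following notion of margin from [4].

**Definition 3.1** *Let $\Gamma=(\gamma_1,\dots,\gamma_k)$ have positive entries. An example $(x,b)$ is classified by $h$ with margin $\Gamma$ if $h(x)=b$ and $|f_i(x)|\ge\gamma_i$ for all $i$. The fraction of $s$ for which this fails is denoted $\mathrm{er}_s^\Gamma(h)$.*

The *fat-shattering dimension* $\mathrm{fat}_\gamma(F)$ is the largest number of points $x_j$ for which there are levels $r_j$ such that every way of prescribing $f(x_j)\ge r_j+\gamma$ or $f(x_j)\le r_j-\gamma$ is realized by some $f\in F$.

The main theorem of [4] involves the sum $E=\sum_i\ln\mathcal N_\infty(F_i,\gamma_i/2,2m)$ of the logarithms of the sup-norm covering numbers. It bounds $\mathrm{er}_P(h)-\mathrm{er}^\Gamma_s(h)$ by $O(\sqrt{(E+\ln(2/\delta))/m})$, and by $O((E+\ln(2/\delta))/m)$ when the margin error is zero. If the margins are not fixed in advance, the scales are halved and $\sum_i\ln(2/\gamma_i)$ is added. In terms of fat-shattering dimensions at comparable scales, $E$ is of order at most $D\ln^2m$, and the square cannot always be removed [1].

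Later work has reduced the logarithms. Attias and Kontorovich [5] bounded the fat-shattering dimension of broad families of $k$-fold aggregates by $O(D\ln^2D)$, and by $O(D\ln k)$ for bounded affine constituents. Alon *et al.* [3] obtained the optimal additive uniform convergence rate for a single class at the optimal scale. Larsen and Schalburg [19] obtained the optimal margin bound for a single perceptron, matching a lower bound of Grønlund *et al.* [15]. None of these bounds adapts to the combining function.

## 4 Generalization error bounds

The following is our main result. We interpret $0\ln(e/0)$ as $0$.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. For any $g$, $F_1,\dots,F_k$, $P$, $m$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the inequalities below hold simultaneously for all $h\in g(\mathcal F)$, all $\Gamma$, and all positive integers $d_i\ge\mathrm{fat}_{\gamma_i/2}(F_i)$. Writing $p=\mathrm{er}_P(h)$, $L=\mathrm{er}_s^\Gamma(h)$ and $V=V(g,d)$,*
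$$p\le L+C\sqrt{\frac{p\,\big(V+D\ln(e/p)+\ln(1/\delta)\big)}{m}},\tag{2}$$
$$p\le L+C\sqrt{\frac{L\,\big(V+D\ln(e/L)+\ln(1/\delta)\big)}{m}}+C\,\frac{V+D\ln(e+m/D)+\ln(1/\delta)}{m}.\tag{3}$$

In particular, the two bounds of [4] become
$$p-L\lesssim\sqrt{\frac{V+\ln(1/\delta)}m},\qquad\text{and}\qquad p\lesssim\frac{V+D\ln(e+m/D)+\ln(1/\delta)}m\quad\text{if }L=0.$$
There is no penalty for choosing the margins after learning. The next result shows that (2) is optimal for each combining function separately.

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. For any $g$, $d$, $m$ and $p,\delta\in(0,c]$, there are a finite set $X$, classes $F_i\subseteq\{-1,1\}^X$ of VC-dimension at most $d_i$, and a distribution $P$, such that with probability at least $\delta$ some $h\in g(\mathcal F)$ has $\mathrm{er}_P(h)=p$ and, for $\Gamma=(1,\dots,1)$,*
$$\mathrm{er}_s^\Gamma(h)\le\max\Bigg\{0,\ p-c\sqrt{\frac{p\,\big(V+D\ln(e/p)+\ln(1/\delta)\big)}{m}}\Bigg\}.$$

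These classes have fat-shattering dimension at most $d_i$ at every scale, and rescaling them gives the result for any $\Gamma$. The optimality is among bounds that depend on $g$ and the dimensions. For particular classes with unusually small covering numbers, the bound of [4] can still be smaller.

The two theorems also settle the corresponding question without margins.

**Corollary 4.3** *For every $g$ and $d$, the maximum VC-dimension of $g(H_1,\dots,H_k)$, over binary classes $H_i$ of VC-dimension at most $d_i$, is $\Theta(V(g,d))$, with absolute implied constants.*

## 5 A special case: combinations of perceptrons

Let $X$ be the ball of radius $R$ about the origin in $\mathbb R^n$, and let each $F_i$ be $\{x\mapsto\langle w,x\rangle:\|w\|\le1\}$. Say that a set of points is *shattered with margin $\Gamma$* if each of its labellings is classified with margin $\Gamma$ by some $h\in g(\mathcal F)$.

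**Theorem 5.1** *For these classes the following hold.*

1. *Theorem 4.1 applies with $d_i=\lceil4R^2/\gamma_i^2\rceil$.*
2. *Fix $\Gamma=(\gamma,\dots,\gamma)$ with $\varrho=R^2/\gamma^2\ge1$. With probability at least $1-\delta$, inequality (3) holds for all $h$ with both $V$ and $D$ replaced by $(2\,\mathrm{sens}(g))^{C'\varrho}$, where $C'$ is an absolute constant.*
3. *Suppose also that $\varrho\ge10$ and $n>k$. For every $g$, some $\mathrm{sens}(g)$ points are shattered with margin $\Gamma$. For the address function with $a\ge\varrho/10$ address bits, which has sensitivity $a+1$, some $\binom a{\lfloor\varrho/10\rfloor}$ points are shattered with margin $\Gamma$.*

For the parallel perceptron of Auer *et al.* [6], where $g$ is majority, the additive bound of [4] has complexity term of order $D\ln m$. By (1), part 1 replaces this by $\sum_i d_i\ln(eD/d_i)$, which is independent of $m$. For $k=1$, part 1 recovers the bound of [19].

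Parts 2 and 3 show that, at a fixed margin with $\varrho\ge10$, the sample size needed for a fixed accuracy is polynomially related to $\mathrm{sens}(g)$. For the address function, or any decision tree of logarithmic depth, it is polylogarithmic in $k$, whereas the bounds of [4, 5] are at least linear in $k$. Part 3 also shows that the exponent in part 2 must be linear in $\varrho$.

## 6 Proofs

We use the following known results, together with standard concentration inequalities.

**(F1)** A *block* at $y$ is a set $B$ with $g(y^B)\ne g(y)$. By Huang's theorem [17], there are at most $2\,\mathrm{sens}(g)^4$ pairwise disjoint blocks at any $y$. Since decision-tree depth is at most the cube of block sensitivity (see [10]), $g$ has a decision tree of depth at most $8\,\mathrm{sens}(g)^{12}$.

**(F2)** If $H\subseteq\{0,1\}^N$ has VC-dimension at most $d$, the subgraph of the cube induced on $H$ has at most $d|H|$ edges, and has an orientation with all out-degrees at most $d$ [16].

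The orientation defines the *one-inclusion rule*, which turns a finite labelled multiset into a total binary function. The rule also applies to a class of partial functions of VC-dimension at most $d$, by using only the patterns that are defined on all the points concerned [2]. On a multiset labelled by a member of the class, it makes at most $d$ leave-one-out mistakes. On other multisets we let it act arbitrarily.

Suppose the rule is trained on a Poisson process $A$ of intensity $\rho$ on a finite set, labelled by a member of the class that is defined on the support of $\rho$. The identity $\mathbb E\sum_{x\in A}\phi(x,A-x)=\int\mathbb E\,\phi(x,A)\,d\rho(x)$ then gives
$$\mathbb E\,\rho\{\text{points at which the rule errs}\}\le d.\tag{4}$$

### Proof of Theorem 4.1

Until the last step, $\Gamma$ and $d$ are fixed and $P$ has finite support. The plan is to evaluate $g$ by a decision tree that reads each constituent as rarely as possible (Lemma 6.1), and to encode only what is read (Lemma 6.2). This lets us guess the error set of $h$ approximately (Lemma 6.3). Boosting and chaining finish the proof.

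Let $\mathcal T$ be the finite set of decision trees that compute $g$ and never repeat a variable on a path. The first lemma is a weighted form of the sensitivity theorem.

**Lemma 6.1** *There are costs $\omega_i\in(0,1]$ with $\sum_i d_i\ln(1/\omega_i)\lesssim V$, and a distribution $\theta$ on $\mathcal T$, such that for every $y$,*
$$\mathbb E_{T\sim\theta}\sum_{i\text{ read by }T\text{ on }y}\omega_i\le1.$$

**Proof.** *Step 1: levels.* Form a list greedily, each time appending a largest sensitive set all of whose members $i$ have so far been used fewer than $d_i$ times. The sizes are non-increasing, and in the end each $i$ has been used exactly $d_i$ times. Let $\sigma_i$ be the size of the last set containing $i$. Then
$$\sum_i d_i\ln(e\sigma_i)\le V.$$
A sensitive set has at most $\sigma$ members with $\sigma_i\le\sigma$. Indeed, all such members were still available when a set of size at most $\sigma$ was first chosen.

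Put $\tau_a=2^{2^a}$ for $a\ge0$, so that $\sum_a1/\tau_a<1$ and $\tau_0\cdots\tau_b<\tau_b^2$. Let $a(i)$ be the least $a$ with $\sigma_i\le\tau_a$, and let $U_a=\{i:a(i)=a\}$. Then $\tau_{a(i)}\le2\sigma_i^2$, and a sensitive set has at most $\tau_a$ members in $U_a$. This has two consequences.

- By (F1), applied with the other variables fixed, at most $2\tau_a^4$ pairwise disjoint blocks at any input lie within $U_a$.
- An inclusion-minimal block $B$ at $y$ is a sensitive set, as witnessed by $y^B$. Hence $|B\cap U_a|\le\tau_a$.

*Step 2: random flips.* Let $B$ be any random subset of $\bigcup_{b\ge a}U_b$ such that $\Pr(i\in B)\le\lambda_b$ for $i\in U_b$. We claim that, for every $y$,
$$\pi:=\Pr\big(g(y^B)\ne g(y)\big)\le\sum_{b\ge a}\lambda_b\tau_b(\tau_a\cdots\tau_b)^{12}.\tag{5}$$
We use downward induction on $a$. Above the last nonempty level there is nothing to prove.

Assume $\pi>0$. Condition $B$ on being a block at $y$, and shrink it to a minimal block. The result contains each $i\in U_b$ with probability at most $\lambda_b/\pi$. Take $r=2\tau_a^4+1$ independent copies $B_1,\dots,B_r$ of it, and put
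$$A=\bigcup_j(B_j\setminus U_a),\qquad \eta=\frac1\pi\sum_{b>a}\lambda_b\tau_b(\tau_{a+1}\cdots\tau_b)^{12}.$$
We bound the probabilities of three kinds of event.

- By induction, $\Pr(g(y^A)\ne g(y))\le r\eta$.
- For each $j$, condition on $B_j$ and apply the induction hypothesis at $y^{B_j}$ to $A\setminus B_j$. This gives $\Pr(g(y^{A\cup B_j})\ne g(y^{B_j}))\le r\eta$.
- The probability that two of the sets $B_j\cap U_a$ intersect is at most $r^2\tau_a\lambda_a/\pi$.

One of these events must occur, since otherwise the sets $B_j\cap U_a$ would be $r$ disjoint blocks at $y^A$. As $r+1\le\tau_a^6$, we obtain $1\le\tau_a^{12}(\eta+\tau_a\lambda_a/\pi)$, which is (5).

*Step 3: certificates.* We use the duality between fractional block sensitivity and fractional certificates, as in [14]. Fix $y$. Suppose the blocks at $y$ carry nonnegative weights of total $Y>0$, and that those containing $i$ have total weight at most $\tau_{a(i)}^{-26}$ for each $i$. Normalizing and applying (5) with $a=0$ gives $Y\le\sum_b1/\tau_b<1$.

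By linear programming duality, there are $u_i\ge0$ with $\sum_i u_i\tau_{a(i)}^{-26}\le1$ and $\sum_{i\in B}u_i\ge1$ for every block $B$. The set $C(y)=\{i:u_i\ge\tau_{a(i)}^{-2}\}$ meets every minimal block, because one avoiding it would have $\sum_{i\in B}u_i\le\sum_a\tau_a\tau_a^{-2}<1$. So the values of $y$ on $C(y)$ determine $g(y)$. With $\kappa_i=\tau_{a(i)}^{-28}$, we have $\sum_{i\in C(y)}\kappa_i\le1$.

*Step 4: the tree.* We adapt the classical argument that opposite certificates intersect [10]. Let $y$ be random, with full support. Consider a node at which the value of $g$ is not yet determined, and condition on reaching it. Let $q_i^b=\Pr(i\in C(y)\mid g(y)=b)$, and let $b$ be the more likely value.

If $y,y'$ both reach the node and $g(y)\ne g(y')$, then $C(y)\cap C(y')$ contains an index at which they differ. This index is unread. Therefore
$$\sum_{i\text{ unread}}q_i^b\,q_i^{1-b}\ge1\ge\sum_i\kappa_i\,q_i^{1-b},$$
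and some unread $i$ has $q_i^b\ge\kappa_i$. Read this variable next. It belongs to $C(y)$ with conditional probability at least $\kappa_i/2$. Summing over the nodes gives
$$\mathbb E\sum_{i\text{ read}}\kappa_i^2\le2\,\mathbb E\sum_{i\in C(y)}\kappa_i\le2.$$
By continuity such a tree exists for every distribution of $y$. The minimax theorem now provides $\theta$, with $\omega_i=\kappa_i^2/2$. Finally, $\ln(1/\omega_i)\lesssim\ln(e\sigma_i)$. ∎

Since $1+n_i/d_i\le\omega_i^{-1}(1+\omega_in_i/d_i)$, Jensen's inequality shows that, for $n_i\ge0$,
$$\sum_i\omega_in_i\le n\quad\Longrightarrow\quad\sum_i d_i\ln(1+n_i/d_i)\lesssim V+D\ln(1+n/D).\tag{6}$$

Sauer's lemma cannot be applied directly to the points at which a constituent is read, because that set itself depends on the answers. The next lemma overcomes this. It rests on predicting a VC class in random order with a single logarithm in the cumulative log-loss. For one class and i.i.d. points, a bound of that kind is due to Wu and Szpankowski [22]. We prove the form we need.

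**Lemma 6.2** *Let $T_1,\dots,T_N\in\mathcal T$, and let $H_i\subseteq\{0,1\}^N$ be nonempty with VC-dimension at most $d_i$. There is a distribution $Q$ on lists of $N$ paths with the following property. Take any $h_i\in H_i$, and run each $T_j$ on $(h_1(j),\dots,h_k(j))$. If $N_i$ of the resulting paths read variable $i$, then*
$$-\ln Q(\text{these paths})\lesssim\sum_i d_i\ln(1+N_i/d_i).$$

**Proof.** Process the trees in uniformly random order, generating the answers as follows. Suppose $T_j$ is the $r$th tree to read variable $i$. Among the earlier trees that read $i$, let $O$ consist of those whose rank has the same parity as $r$, together with their answers. Let $U$ consist of the others, without their answers.

Let $n(O;U)$ count the restrictions to $U$ of the members of $H_i$ that agree with $O$. Give the answer $b$ with probability
$$\frac{n(O+(j,b);\,U)}{n(O;\,U+j)}.$$
These two numbers sum to $1$. Let $Q$ be the law of the resulting paths. By Jensen's inequality, it suffices to bound the log-loss of the true answers, averaged over the order.

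Fix $i$. The $N_i$ trees that truly read $i$ arrive in uniformly random order. Let $\Psi(a,c)=\mathbb E\ln n(O;U)$, where $O$ and $U$ are uniformly random disjoint subsets of these trees, of sizes $a$ and $c$, and $O$ carries the true answers. We claim that
$$\Psi(a,c)-\Psi(a,c-1)\le\varepsilon_c:=\min\{1,2d_i/c\}.$$
To see this, suppose the $n=n(O;U)$ patterns span $e_j$ cube edges in direction $j$. Deleting $j$ leaves $n-e_j\ge n/2$ patterns, and $\ln(n/(n-e_j))\le\min\{1,2e_j/n\}$. Average over $j\in U$ and use (F2).

Put $\Phi_r=\Psi(\lceil r/2\rceil,\lfloor r/2\rfloor)\ge0$, so that $\Phi_0=\Phi_1=0$. The first answer costs at most $\ln2$. For $r\ge2$, with $a=\lceil r/2\rceil-1$ and $c=\lfloor r/2\rfloor$, the $r$th answer has expected cost
$$\Psi(a,c+1)-\Psi(a+1,c)\le\Phi_{r-2}-\Phi_r+2\varepsilon_c.$$
For $N_i\ge1$ the total is therefore at most $\ln2+4\sum_{c\le N_i/2}\varepsilon_c\lesssim d_i\ln(1+N_i/d_i)$. ∎

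Let $\mu$ be the uniform distribution on $[m]$. Given $s$ and $h$, let $G\subseteq[m]$ index the examples classified with margin $\Gamma$, and let $W=\{(x,b):h(x)\ne b\}$. Thus $\mu(G)=1-L$ and $P(W)=p$. We seek a set that contains most of $W$ and few of the examples in $G$. The general strategy of obtaining such covers from learning rules and then chaining them is that of [3]; see also [23].

**Lemma 6.3** *Let $\lambda\in(0,1]$, $B\ge1$ and $K=256$. There is a randomized procedure, not depending on $h$, that first selects $I\subseteq[m]$ independently of $s$ and then, reading only the examples indexed by $I$, outputs $M\subseteq Z$. The size of $I$ is at most a Poisson variable of mean $2KD/\lambda$.*

*Moreover, fix any $s$, any $h$ with $L\le\lambda$, and any $u:G\to[0,B]$ and $v:W\to[0,B]$ with $\int_Gu\,d\mu+\int_Wv\,dP\le\lambda$. With probability at least $\exp(-C_0(V+D\ln(eB/\lambda)))$, where $C_0\ge1$ is absolute,*
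$$\int_G(1+u(t))\,1_M(z_t)\,d\mu(t)+\int_{W\setminus M}v\,dP\le\frac\lambda{16}.\tag{7}$$

**Proof.** Let $\rho_0=(KD/\lambda)\,\mu\times\theta$. Where convenient, we treat $(t,T)\in[m]\times\mathcal T$ as the pair $(z_t,T)$. The procedure has three stages.

1. Draw a Poisson process $A$ of intensity $\rho_0$. Guess a path for each of its points using Lemma 6.2, where $H_i$ consists of the sign patterns of those $f\in F_i$ with $|f|\ge\gamma_i$ throughout $A$. (If some $H_i$ is empty, guess arbitrarily.) For each $i$, train the one-inclusion rule on the guessed answers for variable $i$, obtaining $\hat y_i:X\to\{0,1\}$. The partial class used consists of the functions $\mathrm{sgn} f$ restricted to $\{|f|\ge\gamma_i\}$, for $f\in F_i$.

2. The *predicted path* of $((x,b),T)$ is the path of $T$ on $\hat y(x)$. Let $X_i$ be the set of pairs whose predicted path reads $i$, and let $\pi_i=(P\times\theta)(X_i)$. Draw independent Poisson processes: $A'$ of intensity $\rho_0$, and $A_i$ of intensity $Kd_i\,(P\times\theta)(\cdot\mid X_i)$, empty if $\pi_i=0$. Train the one-inclusion rule on $A'\cap X_i$ labelled $0$ and $A_i$ labelled $1$, obtaining $\chi_i:X\to\{0,1\}$. This time the partial function associated with $f\in F_i$ is $1$ where $\mathrm{sgn} f\ne\hat y_i$, and is $0$ where $\mathrm{sgn} f=\hat y_i$ and $|f|\ge\gamma_i$.

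3. *Flag* $((x,b),T)$ if $g(\hat y(x))\ne b$, or if it lies in some $X_i$ with $\chi_i(x)=1$. Output $M=\{z:\theta\{T:(z,T)\text{ is flagged}\}\ge1/2\}$.

The set $I$ consists of the indices occurring in $A$ or $A'$, and both processes can be drawn at the outset. Both partial classes have VC-dimension at most $d_i$. For the second, a shattered set is $\gamma_i/2$-shattered by $F_i$ about the levels $\gamma_i(\hat y_i(x)-1/2)$.

*A guided procedure.* We compare this procedure with one that knows $h$, $u$ and $v$. Put
$$\rho=(1+u)1_G\,\rho_0,\qquad\beta=(v/\lambda)1_W\,(P\times\theta).$$
Their total masses are at most $2KD/\lambda$ and $1$ respectively. In stage 1, draw $A$ with intensity $\rho$, and use the true paths, namely those given by the signs of the $f_i$.

Let $G'$ be the set of pairs in $G\times\mathcal T$ whose true and predicted paths coincide. Let $W_i\subseteq X_i$ be the set of pairs in $W\times\mathcal T$ whose two paths first diverge at variable $i$. In stage 2, draw $A'$ with intensity $\rho|_{G'}$ and $A_i$ with intensity
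$$\rho_i=\frac{Kd_i}{\beta(W_i)+d_i/D}\;\beta|_{W_i}.$$
In both stages, the training labels for $i$ now agree with the partial function of $f_i$.

*Its accuracy.* A pair in $(G\times\mathcal T)\setminus G'$ has a stage 1 mistake on its true path. Applying (4) for each $i$ to the pairs whose true path reads $i$ gives
$$\mathbb E\,\rho\big((G\times\mathcal T)\setminus G'\big)\le D.\tag{8}$$
A flagged pair in $G'$ lies in some $X_i$ with $\chi_i=1$. An unflagged pair in $W\times\mathcal T$ lies in some $W_i$ with $\chi_i=0$. Conditionally on stage 1, (4) gives
$$\mathbb E\big[\rho(G'\cap X_i\cap\{\chi_i=1\})+\rho_i(W_i\cap\{\chi_i=0\})\big]\le d_i.$$
Hence the flagged pairs have expected $\rho$-measure at most $2D$. Since the $W_i$ are disjoint, the unflagged pairs have expected $\beta$-measure at most $\sum_i(\beta(W_i)+d_i/D)/K\le2/K$.

Rounding in stage 3 at most doubles each of these errors. So the left side of (7) has expectation at most $8\lambda/K=\lambda/32$, and the guided procedure achieves (7) with probability at least $1/2$.

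*Its relative entropy.* We bound the relative entropy $\mathcal K$ of the guided choices with respect to the original ones, using the chain rule. For Poisson processes of intensities $\alpha$ and $\alpha_0$, the relative entropy is $\int\ln(d\alpha/d\alpha_0)\,d\alpha-|\alpha|+|\alpha_0|$, where $|\cdot|$ denotes total mass. There are four contributions.

- Since $(1+u)\ln(1+u)-u\le u\ln(1+B)$ and $L\le\lambda$, the process $A$ contributes at most $KD(1+\ln(1+B))$.
- By (8), $A'$ contributes at most $D$ more than this bound, in expectation.
- Let $N_i$ count the true paths in $A$ that read $i$. Lemma 6.1 gives $\sum_i\omega_i\mathbb EN_i\le2KD/\lambda$. By Lemma 6.2, concavity and (6), the paths contribute $O(V+D\ln(e/\lambda))$.
- The density of $\rho_i$ with respect to the original intensity of $A_i$ is at most $n_i/d_i$, where $n_i=DB\pi_i/\lambda$. So $A_i$ contributes at most $Kd_i(1+\ln(1+n_i/d_i))$. Lemma 6.1, applied at each input $\hat y(x)$, gives $\sum_i\omega_i\pi_i\le1$. By (6), the total over $i$ is $O(V+D\ln(eB/\lambda))$.

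Thus $\mathcal K\lesssim V+D\ln(eB/\lambda)$. By the data-processing inequality, an event of guided probability at least $1/2$ has original probability at least $e^{-2\mathcal K}/4$. ∎

**Boosting.** Fix $\lambda\in\{1,\frac12,\frac14,\dots\}$. Run the procedure independently with $B=16^j$ for $j=1,2,\dots$, obtaining $(I_j,M_j)$. Let $J_j=I_1\cup\dots\cup I_j$. Let $N_j$ consist of the points lying in at least half of $M_1,\dots,M_j$, and put $J_0=N_0=\emptyset$.

Consider $h$ with $L\le p\le\lambda$, and use exponential weights in the manner of [13]. Say that $M$ *errs* at $t\in G$ if $z_t\in M$, and at $z\in W$ if $z\notin M$. On the disjoint union of $G$ and $W$, let $\nu$ be the measure given by $\mu$ and $P$, and let $e_j$ count the errors of $M_1,\dots,M_j$. Put $\Theta_j=\int(16^{e_j}-1)\,d\nu$.

Call round $j$ *successful* if (7) holds when $u$ and $v$ are the two restrictions of $\lambda(16^{e_{j-1}}-1)/(\Theta_{j-1}+\lambda)$. The errors of $M_j$ then have $\nu$-measure at most $\lambda/16+p\le17\lambda/16$, and so
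$$\Theta_j-\Theta_{j-1}\le15\Big(\frac{\Theta_{j-1}+\lambda}{16}+\frac{17\lambda}{16}\Big)\le\Theta_{j-1}+17\lambda.$$
After $j$ successful rounds, $\Theta_j\le17\lambda(2^j-1)$. Wherever $N_j$ errs we have $16^{e_j}-1\ge4^j-1$. Consequently
$$\mu\{t\in G:z_t\in N_j\}+P(W\setminus N_j)\le\eta_j:=17\lambda2^{-j},\tag{9}$$
and this holds for $j=0$ too.

**Concentration.** Define
$$\Lambda=V+D\ln\frac e\lambda+\ln\frac1\delta,\qquad\zeta_j=\sum_{r=1}^jC_0\Big(V+D\ln\frac{e\,16^r}\lambda\Big),\qquad\xi_j=\zeta_j+\ln\frac{2^{2j+4}}{\lambda\delta}.$$
Then $D\le\xi_j\lesssim j^2\Lambda$. Write $P\phi=\int\phi\,dP$. Call round $j$ *typical* if
$$|I_j|\le4KD/\lambda+\xi_j,\qquad\sum_{t\in J_j\setminus J_{j-1}}1_{N_{j-1}}(z_t)\le2|I_j|P(N_{j-1})+\xi_j,\tag{10}$$
and if, for both $\phi=1_{N_j\cup N_{j-1}}$ and $\phi=1_{N_j}-1_{N_{j-1}}$,
$$\sum_{t\notin J_j}\big(P\phi-\phi(z_t)\big)\le\sqrt{2m\,\xi_jP\phi^2}+\xi_j.\tag{11}$$
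Given the index sets, the examples in each sum are independent of the function being summed. By the Chernoff and Bernstein inequalities, round $j$ is therefore atypical with probability at most $4e^{-\xi_j}$, over the sample and the procedures together.

Apply Markov's inequality and sum over $j$ and $\lambda$. Outside a set of samples of probability at most $\sum_{\lambda,j}\delta\lambda2^{-j-1}=\delta$, we have
$$\Pr(\text{round }j\text{ is atypical}\mid s)\le2^{-j-1}e^{-\zeta_j}\quad\text{for all }j\text{ and }\lambda.$$

Fix such a sample and any $h$ with $p>L$. Choose $\lambda$ with $\lambda/2<p\le\lambda$. Run the rounds in turn, conditioning each on being successful. By Lemma 6.3, this multiplies the probability of any event concerning the first $j$ rounds by at most $e^{\zeta_j}$. Since $\sum_j2^{-j-1}<1$, there is an outcome in which all rounds are both successful and typical. Fix one.

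**Chaining.** Put $\Delta=\sqrt{\lambda\Lambda/m}$ and $q=\lambda/\Delta$, so that $m\Delta=q\Lambda$. We show that $p-L\lesssim\Delta$, which is (2). Since $p\le q\Delta$, we may assume that $q$ exceeds a large absolute constant.

Let $\ell=\lceil\log_2q\rceil$. Then $\sum_{j\le\ell}\xi_j\lesssim\ell^3\Lambda\lesssim m\Delta$. By (10), $|I_j|\lesssim\xi_j/\lambda$. Hence $|J_\ell|\lesssim m/q$, and in particular $|J_\ell|\le m/2$.

For $1\le j\le\ell$, let $p_j=P(N_j\cup N_{j-1})$. By (9) and (11),
$$(m-|J_j|)\,p_j\le m(L+3\eta_j)+\sqrt{2m\xi_jp_j}+\xi_j.$$
This first shows that $p_j\lesssim\lambda$. Substituting back, and using $\Delta\le2\lambda2^{-j}$, gives $p_j\le L+O(j\lambda2^{-j})$. On the other hand, (9) gives $P(N_j\cap N_{j-1})\ge p-3\eta_j\ge L-3\eta_j$. Therefore
$$P(N_j\triangle N_{j-1})\lesssim j\lambda2^{-j}.$$

Let $Y_j=\sum_{t\notin J_j}(P(N_j)-1_{N_j}(z_t))$, so that $Y_0=0$. Use (11) for the indices outside $J_j$, and (10) for those in $J_j\setminus J_{j-1}$. We find that
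$$Y_j-Y_{j-1}\le\sqrt{2m\xi_jP(N_j\triangle N_{j-1})}+2|I_j|P(N_{j-1})+2\xi_j\lesssim j^{3/2}2^{-j/2}m\Delta+\xi_j.$$
Summing gives $Y_\ell\lesssim m\Delta$. Finally, by (9),
$$p\le P(N_\ell)+\eta_\ell\le L+2\eta_\ell+\frac{Y_\ell+|J_\ell|P(N_\ell)}m\le L+O(\Delta).$$

**Removing the restrictions.** For general $P$, let $P_n$ be the empirical measure of $n$ independent examples, and draw $s$ from $P_n$. As $n\to\infty$, the $m$ draws use distinct indices with probability tending to $1$, and on that event $s$ has law $P^m$. For any $h$ chosen as a function of $s$, $\mathrm{er}_{P_n}(h)-\mathrm{er}_P(h)$ tends to $0$ in probability. A violation of (2) is a strict inequality between continuous functions of $p$. So the bound $\delta$ on its probability passes from $P_n$ to $P$.

For fixed $d$, the admissible values of each $\gamma_i$ form an interval. We may therefore choose a non-increasing sequence of admissible vectors such that every admissible $\Gamma$ dominates one of them. Decreasing $\Gamma$ cannot increase $L$, so the failure events increase along this sequence, and their union has probability at most $\delta$.

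Now use confidence parameter $\delta2^{-D}$ for each $d$. These parameters sum to $\delta$, and the extra term $D\ln2$ is absorbed in $V$. This proves (2) in full.

To deduce (3), suppose first that $L<p\le2L$. Then (2) directly gives the square-root term of (3). If $p>2L$, then (2) gives $p\lesssim(V+D\ln(e/p)+\ln(1/\delta))/m$. In that case either $p\le D/m$ or $\ln(e/p)\le2\ln(e+m/D)$, and (3) follows. ∎

### Proof of Theorem 4.2

Say that we *realize an $(n,N)$-array* if we construct classes of VC-dimensions at most $d_i$, together with $n$ groups of $N$ labelled points and one further labelled point, with the following property. For every choice of at most one point from each group, some $h$ misclassifies exactly the chosen points among all of these.

In our constructions each point has a *base* $y\in\{0,1\}^k$ and the label $g(y)$. Constituent $i$ has sign $y_i$ there, unless the point belongs to its *flip set*. The domain is divided into parts. On each of at most $d_i$ parts, constituent $i$ may flip either nothing or one member of a fixed family of disjoint sets. Elsewhere it flips nothing. Its class then has VC-dimension at most $d_i$.

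*A $(D,N)$-array, for any $N$.* For each $i$, take $d_i$ parts of size $N$, with a base at which $g$ is sensitive to $i$. In each of these parts, let constituent $i$ flip any single point.

*A $(v,1)$-array with $V\lesssim v$.* Take a list attaining $V$. Give each set $S$ in the list its own part, with a base witnessing that $S$ is sensitive. Only the constituents in $S$ act on this part. When their flip sets are disjoint, $h$ is wrong exactly on their union. It suffices to make these disjoint unions shatter $\Omega(r\ln(er))$ points, where $r=|S|$. For bounded $r$, one point will do. For large $r$ we use a random construction, in the spirit of [12].

Let $t=\lfloor(\ln r)/5\rfloor$, and let the part have $rt$ points. Give each member of $S$ an independent uniform partition of the part into $r$ sets of size $t$. Let $A$ be a uniformly random subset of the part. From each of the first $\lceil r/4\rceil$ partitions in turn, try to select a set inside $A$ that is disjoint from those already selected.

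With probability at least $1/2$ we have $|A|\ge rt/2$, and then at least $rt/4$ points are available at each step. Expose the first $\lfloor r/8\rfloor$ sets of the current partition point by point. Each set consists of available points with conditional probability at least $8^{-t}\ge r^{-1/2}$. So some step fails with probability at most $r\exp(-\lfloor r/8\rfloor r^{-1/2})\le1/2$.

Hence, for some fixed partitions, at least a quarter of all sets $A$ contain a disjoint union of size at least $rt/4$. Each such union lies in at most a fraction $2^{-rt/4}$ of the sets $A$, so there are at least $2^{rt/4-2}$ unions. By Sauer's lemma they shatter $\Omega(rt)$ points, as required.

*The distribution.* The rest is a standard occupancy argument; compare [15]. Let $Y$ be binomial with parameters $m$ and $\pi\le1/2$. Klein and Young [18] show that $\Pr(Y\le(1-\epsilon)m\pi)\ge e^{-9\epsilon^2m\pi}$ whenever $0<\epsilon\le1/2$ and $\epsilon^2m\pi\ge3$. It follows that, for $\xi\ge27$,
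$$\Pr\Big(Y\le\max\big\{0,\ m\pi-\tfrac13\sqrt{m\pi\xi}\big\}\Big)\ge e^{-\xi}.\tag{12}$$
Indeed, take $\epsilon^2=\xi/(9m\pi)$ if $m\pi>\xi/2$, and otherwise use $\Pr(Y=0)\ge e^{-2m\pi}$.

Let $\alpha=e^{-27}/4$, assume $p,\delta\le\alpha$, and consider an $(n,N)$-array with $N\le\alpha/p$. Put $n'=\lceil\alpha n\rceil$. Give each point in the groups mass $\pi=p/n'$, and give the remaining mass to the further point. Call a point *light* if its number of occurrences in $s$ satisfies the event in (12) with $\xi=27+\ln N$.

Multinomial counts are negatively associated [11], so each group has a light point with probability at least $1-(1-4\alpha/N)^N\ge2\alpha$. Thus, with probability at least $\alpha$, at least $n'$ groups have one. The classifier that errs at one light point in each of $n'$ groups has error $p$ and margin error at most
$$\max\big\{0,\ p-\tfrac13\sqrt{p\,n'\xi/m}\big\}.$$
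The $(v,1)$-array gives $V\lesssim n'\xi$. The $(D,\lfloor\alpha/p\rfloor)$-array gives $D\ln(e/p)\lesssim n'\xi$. Finally, (12) for a single point of mass $p$ gives the same bound with $n'\xi=\ln(1/\delta)$, with probability at least $\delta$. Use the construction corresponding to the largest of these three quantities. ∎

### Proof of Corollary 4.3

The $(v,1)$-array gives the lower bound. For the upper bound, regard the $H_i$ as $\{-1,1\}$-valued and take all $\gamma_i=1$. Suppose $2m$ points are shattered, and let $P$ be uniform on them, with all labels $0$. Every sample of size $m$ admits a classifier with $L=0$ and $p\ge1/2$. By (2) with $\delta=1/2$, this forces $m\lesssim V$. ∎

### Proof of Theorem 5.1

Part 1 follows from the bound $\mathrm{fat}_\gamma(F_i)\le R^2/\gamma^2$ [7].

For part 2, use (F1) to fix a tree for $g$ of depth $q\le8\,\mathrm{sens}(g)^{12}$. Fix $h$, with weight vectors $w_1,\dots,w_k$. Consider a path followed by some $x$ with $|\langle w_i,x\rangle|\ge\gamma$ for all $i$. Run the perceptron algorithm along this path, taking the vectors $w_i$ as the examples and the branches as their labels. These examples are separated by $x/R$ with margin $\gamma/R$, so at most $\varrho$ mistakes occur [20]. As in [8], the positions of the mistakes determine the path. Thus such points $x$ reach a set $\mathcal L_h$ of at most $N=(q+1)^\varrho$ leaves.

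For each set $\mathcal L$ of at most $N$ leaves, define $g_{\mathcal L}(y,b)$ to be $g(y)$ if $y$ reaches $\mathcal L$, and $1-b$ otherwise. This function depends on at most $qN+1$ variables. Apply Theorem 4.1 to it on the domain $X\times\{0,1\}$, replacing each example $(x,b)$ by $((x,b),b)$ and using the single extra constituent $(x,b)\mapsto\gamma(2b-1)$. The resulting parameters satisfy $D'\le(qN+1)\lceil4\varrho\rceil$ and $V'\le D'\ln(eD')$.

A union bound over $\mathcal L$ adds at most $(q+1)N$ to $\ln(1/\delta)$, and $V'+(q+1)N\le(2\,\mathrm{sens}(g))^{C'\varrho}$. For $\mathcal L=\mathcal L_h$, the new classifier has error at least that of $h$ and margin error at most that of $h$. Part 2 follows, because the right side of (3) is increasing in $L$, $V$ and $D$.

For part 3, let $1\le r\le\varrho/10$, and let $e_0,e_1,\dots$ be orthonormal. For sets $A$ of $r$ positive indices, and for $j\ge1$, put
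$$x_A=\frac R{\sqrt2}\Big(e_0+\frac1{\sqrt r}\sum_{j\in A}e_j\Big),\qquad w_j=\frac2{\sqrt5}\Big(e_j-\frac{e_0}{2\sqrt r}\Big).$$
Then $\|x_A\|=R$, $\|w_j\|\le1$ and $|\langle w_j,x_A\rangle|=R/\sqrt{10r}\ge\gamma$. The inner product is positive exactly when $j\in A$. The weight vectors $\pm e_0$ give constant signs with margin at least $\gamma$.

For general $g$, take $r=1$ and a largest sensitive set $S$, witnessed by $y$. Start with the constant signs $y_i$. Each $j\in S$ can independently flip its sign at $x_{\{j\}}$ alone, by using $\pm w_j$. This shatters $|S|$ points.

For the address function, take $r=\lfloor\varrho/10\rfloor$ and use $w_1,\dots,w_a$ for the address bits. Different sets $A\subseteq[a]$ select different data bits, and these may be given arbitrary constant signs. This shatters $\binom ar$ points. ∎
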